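# ALTERNATING SPLITTING FOR LOW-RANK AND SPARSE RECOVERY WITH WEIGHTED NOISE: CONVERGENCE FOR EVERY PENALTY AND EVERY ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating splitting augmented Lagrangian method (ASALM) of Tao and Yuan recovers the low-rank and sparse components of a matrix by a direct three-block extension of the alternating direction method. Such extensions may diverge. In the least squares recovery model, however, the sparse term and the noise term split along the same entries. We ask whether this is enough for convergence.

We prove that it is. With arbitrary entrywise noise weights, including missing and exactly known entries, the ASALM converges for every fixed penalty parameter and in each of the six alternating orders. The two norms may be replaced by closed convex functions, provided that a KKT point exists and that the second function is separable and has a sharp minimum at zero on the missing entries. In this generality the square is essential. For every differentiable convex loss that is not a polynomial of degree at most two, we construct a weighted problem with convex regularizers on which the ASALM cycles in its original order.

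**Key words.** Matrix recovery, low rank, sparse, alternating direction method, three blocks, weighted least squares, alternating order.

**AMS subject classifications.** 90C25, 90C06, 65K05

## 1. Introduction.

Suppose that a matrix $C$ is observed on an index set $\Omega$ and is corrupted by both impulsive and Gaussian noise. One of the models of Tao and Yuan [10] for recovering its low-rank and sparse components is

$$\min_{A,E}\ \|A\|_*+\tau\|E\|_1+\frac1{2\mu}\|P_\Omega(C-A-E)\|_F^2. \tag{1.1}$$

Their ASALM introduces the residual $Z$ as a third variable. It minimizes the augmented Lagrangian in the order $Z\to E\to A$ and then updates the multiplier. The method was the fastest in their experiments, but its convergence for a fixed penalty parameter $\beta$ was left open. The order was chosen to suit a partial SVD, and they remarked, without proof, that it should not affect convergence.

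The direct three-block method is now known to diverge in general [2], even if the third constraint matrix is the identity [11]. It converges if one block is strongly convex and $\beta$ is small [1, 8]. The closest result to ours is due to Lin, Ma and Zhang [9]. They allow every $\beta$, provided that the block updated last is smooth and strongly convex with condition number below $1.0798$ and the other two blocks are coercive. This covers (1.1) when all entries are observed and $Z$ is updated last. With missing entries the noise term is not strongly convex.

These results do not use a particular feature of (1.1): the noise term is a weighted sum of squares over the same entries along which the $l_1$ norm splits. This suggests the model

$$\min_{A,E}\ \|A\|_*+\tau\|E\|_1+\frac12\sum_{i,j}W_{ij}(C-A-E)_{ij}^2,\qquad W_{ij}\in[0,\infty], \tag{1.2}$$

where an infinite weight is an equality constraint. The weights $1/\mu$ and $0$ give (1.1). The weights $\infty$ and $0$ give the Gaussian-noiseless model of [10]. General weights describe entries measured with different precisions. *Does the shared entrywise structure make the ASALM converge, whatever the weights, the penalty and the order? If so, does it matter that the loss is a square?*

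Both answers are affirmative.

1. For (1.2), the whole sequence converges to a KKT point, for all weights, all $\beta>0$, all six orders and all starting points. For finite weights the objective gaps are summable. Theorem 5.3 proves this for general convex regularizers under assumptions (A1) and (A2) below. For a quadratic block, separability thus replaces both the bound on the condition number and the prescribed order in [9]. Coercivity is not needed.
2. Let the square be replaced by a nonconstant differentiable convex loss $\varphi$ that attains its minimum. The guarantee then holds for all convex regularizers of the same kind and all positive weights if and only if $\varphi$ is quadratic (Corollary 6.4). So the tolerance for nearly quadratic losses found in [9] disappears when the weights are arbitrary.

We do not treat the model of [10] with a Frobenius-ball constraint of positive radius, since that constraint is not entrywise. In our counterexamples the first regularizer is a convex quadratic rather than the nuclear norm.

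The proofs use the classical two-block energy identity [3], and also its version for successive differences, as in [5]. Correcting such an identity by function values follows the idea of the Zames–Falb multipliers [12], which were brought to optimization in [7]. Cycles built from roots of unity have been used for other methods in [4]. Schemes that handle a quadratic block by an additional sweep [6] are different algorithms; we analyze the unmodified one.

The rest of the paper is organized as follows. Section 2 collects three elementary lemmas, and Section 3 states the general model. Section 4 describes the ASALM in an arbitrary order and reduces it to a two-block recursion. Section 5 proves convergence. Section 6 considers other losses, and Section 7 concludes.

## 2. Preliminaries.

All spaces are Euclidean. For a sequence $x=\{x^k\}$ we write $\Delta x^k=x^k-x^{k-1}$. The superscript $k$ is omitted when it is the same throughout a formula.

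**LEMMA 2.1.** *Let $a\ge0$ and $x+a\Delta x=y$. If $y$ is bounded, tends to zero, or is square summable, then $x$ has the same property.*

*Proof.* We have $x^k=(ax^{k-1}+y^k)/(1+a)$. So $x$ is the convolution of $y$ with a geometric sequence, plus a geometrically decaying term. □

**LEMMA 2.2.** *Let $g$ be convex with $g(x)\ge g(0)+\tau\|x\|$ for some $\tau>0$. If $u^k\in\partial g(x^k)$ and $d^k:=u^k+\Delta x^k\to0$, then $x^k=0$ for all large $k$.*

*Proof.* We have $\langle x^{k-1}+d^k-x^k,x^k\rangle=\langle u^k,x^k\rangle\ge\tau\|x^k\|$. Hence $\|x^k\|\le\max\{\|x^{k-1}\|+\|d^k\|-\tau,0\}$, and eventually $\|d^k\|\le\tau/2$. □

**LEMMA 2.3.** *If the sequences $X,P,Y,Q$ satisfy*

$$P=Q+\Delta Y,\qquad \Delta Q=-(X+Y), \tag{2.1}$$

*then*

$$\tfrac12\Delta\big(\|Q\|^2+\|Y\|^2\big)+\tfrac12\|\Delta(Q+Y)\|^2+\langle P,X\rangle+\langle Q,Y\rangle=0. \tag{2.2}$$

*The same identity holds for $\Delta X,\Delta P,\Delta Y,\Delta Q$.*

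*Proof.* Expand $\langle P,X\rangle=-\langle Q+\Delta Y,Y+\Delta Q\rangle$ and use $2\langle x,\Delta x\rangle=\Delta\|x\|^2+\|\Delta x\|^2$. The differences satisfy (2.1) by linearity. □

## 3. Reformulation and Optimality.

Let $\mathcal H=\mathcal H_1\oplus\cdots\oplus\mathcal H_J$ be an orthogonal decomposition, and let $x_j$ denote the component of $x$ in $\mathcal H_j$. We consider

$$\min\ f(A)+g(E)+h(Z)\quad\text{s.t.}\quad A+E+Z=M, \tag{3.1}$$

where

$$g(E)=\sum_jg_j(E_j),\qquad h(Z)=\sum_j\frac{W_j}2\|Z_j\|^2,\qquad W_j\in[0,\infty].$$

The functions $f$ and $g_j$ are closed, proper and convex, and $W_j=\infty$ means $Z_j=0$. Let $\mathcal U=\{j:W_j=0\}$ be the set of unobserved components, and let $\mathcal O$ be its complement. A KKT point of (3.1) satisfies

$$\Lambda^*\in\partial f(A^*)\cap\partial g(E^*)\cap\partial h(Z^*),\qquad A^*+E^*+Z^*=M. \tag{3.2}$$

We make two assumptions.

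**(A1)** A KKT point exists.

**(A2)** For $j\in\mathcal U$ there is $\tau_j>0$ with $g_j(x)\ge g_j(0)+\tau_j\|x\|$ for all $x$.

Model (1.2) is the case where the $\mathcal H_j$ are the matrix entries, with $M=C$ on the observed entries and $M=0$ elsewhere. It satisfies (A2). It also satisfies (A1), because its objective is finite, convex and coercive on a nonempty affine set.

Taking columns as components covers column-sparse penalties with column weights. Taking $J=1$ and $W_1=1$ covers the regularized least squares decomposition of [9], after its injective linear maps are absorbed into $f$ and $g$.

## 4. The ASALM in an arbitrary order.

**4.1. Algorithm.** Let $(x_1,x_2,x_3)$ be a fixed ordering of $A,E,Z$, and let $(\theta_1,\theta_2,\theta_3)$ be the corresponding ordering of $f,g,h$. Let $\beta>0$. The starting point is arbitrary.

> **The $k$-th iteration of the ASALM for (3.1):**
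>
> 1. For $i=1,2,3$, compute
> $$x_i^k=\arg\min_x\ \theta_i(x)+\frac\beta2\Big\|x+\sum_{l<i}x_l^k+\sum_{l>i}x_l^{k-1}-M-\frac{\Lambda^{k-1}}\beta\Big\|^2 .$$
> 2. Update $\Lambda^k=\Lambda^{k-1}-\beta(A^k+E^k+Z^k-M)$.

The order used in [10] is $ZEA$.

We make two normalizations. First, dividing the objective and the multiplier by $\beta$ makes $\beta=1$. We put $a_j=\beta/W_j\in[0,\infty)$ for $j\in\mathcal O$.

Second, we *center* the problem at a KKT point. That is, we subtract this point from the variables and replace $\theta_i(x)$ by $\theta_i(x_i^*+x)-\theta_i(x_i^*)-\langle\Lambda^*,x\rangle$. Then

$$M=0,\qquad f\ge f(0)=0,\qquad g_j\ge g_j(0)=0,$$

and $h$ keeps its form. Assumption (A2) is preserved, since $\Lambda_j^*=0$ and hence $E_j^*=0$ for $j\in\mathcal U$.

The optimality conditions of the three subproblems provide $u_i^k\in\partial\theta_i(x_i^k)$ with

$$u_3=\Lambda,\qquad u_2=u_3+\Delta x_3,\qquad u_1=u_2+\Delta x_2,\qquad \Delta\Lambda=-(A+E+Z). \tag{4.1}$$

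We denote these subgradients by $u_A,u_E,u_Z$ according to their variables. The last of them satisfies

$$Z_j=a_ju_{Z,j}\quad(j\in\mathcal O),\qquad u_{Z,j}=0\quad(j\in\mathcal U). \tag{4.2}$$

**4.2. Reduction to two blocks.** The orders fall into two types. In the orders $ZEA$, $AZE$, $EAZ$ (type I), $Z$ cyclically precedes $E$. In the orders $EZA$, $AEZ$, $ZAE$ (type II), $Z$ cyclically follows $E$. In both cases we merge $E$ and $Z$ into one variable $N$ with a dual variable $v$.

**LEMMA 4.1.** *There are sequences $N,v,e$, with $e^k\to0$ geometrically, such that the following statements hold for all large $k$.*

1. *The pairs $(A-e,u_A)$ and $(N,v)$, named $(X,P)$ and $(Y,Q)$ in a suitable order, satisfy (2.1). Moreover $e=0$ whenever $(Y,Q)\ne(N,v)$.*
2. *In type I we have $e=0$, $v=u_E$ and*
$$N_j=E_j+a_j(v_j+\Delta E_j)\ \ (j\in\mathcal O),\qquad E_j=v_j=0\ \ (j\in\mathcal U). \tag{4.3}$$
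3. *In type II we have*
$$N_j=E_j+a_jv_j,\qquad u_{E,j}=v_j+a_j\Delta v_j\qquad(j\in\mathcal O), \tag{4.4}$$
$$v_j=0,\qquad u_{E,j}+\Delta E_j=\Delta N_j\qquad(j\in\mathcal U). \tag{4.5}$$

*Proof.* For five of the orders we take $e=0$ and make the following choices.

| order | $N$ | $v$ | $(Y,Q)$ |
|---|---|---|---|
| $ZEA$ | $E+Z$ | $u_E$ | $(A,u_A)$ |
| $AZE$ | $E+Z$ | $u_E$ | $(N,v)$ |
| $EAZ$ | $E+Z-\Delta^2Z$ | $u_E$ | $(A,u_A)$ |
| $EZA$ | $E+Z$ | $u_Z$ | $(A,u_A)$ |
| $AEZ$ | $E+Z$ | $u_Z$ | $(N,v)$ |

In the four rows with $N=E+Z$, (2.1) is read off from (4.1). In $EZA$ and $AEZ$ we have $u_E=v+\Delta Z$, so (4.2) gives (4.4) and (4.5). In $ZEA$ and $AZE$ we have $u_Z=v+\Delta E$. This gives (4.3) on $\mathcal O$ and $v_j+\Delta E_j=0$ on $\mathcal U$.

In $EAZ$ we have $u_Z=\Lambda$, $u_A=\Lambda+\Delta Z$ and $v=u_A+\Delta A$. Therefore

$$\Delta u_A=-(A+N),\qquad v+\Delta E=\Lambda+\Delta(A+E+Z)=\Lambda-\Delta^2\Lambda .$$

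Hence (2.1) holds. By (4.2), we again obtain (4.3) on $\mathcal O$ and $v_j+\Delta E_j=0$ on $\mathcal U$. In all three orders of type I, Lemma 2.2 now shows that $E_j=v_j=0$ on $\mathcal U$ for large $k$.

It remains to treat $ZAE$, where $u_E=\Lambda$, $u_A=\Lambda+\Delta E$ and $u_Z=u_A+\Delta A$. We take $(Y,Q)=(N,v)$ and work componentwise, omitting $j$. On $\mathcal O$ define

$$v^1=\Lambda^1,\qquad v+a\Delta v=\Lambda,\qquad N=E+av,\qquad e=\Delta v+A+N.$$

Then (4.4) holds, $u_A=v+\Delta N$, and $\Delta v=-(A-e+N)$. Moreover,

$$e+a\Delta e=\Delta\Lambda+(A+E)+a\Delta(A+E)+a\Lambda=-Z+au_Z=0,$$

so $e$ decays geometrically. On $\mathcal U$ put $v=e=0$ and $N=-A$. There $u_Z=0$ gives $u_E+\Delta E=u_A=\Delta N$, which yields (2.1) and (4.5). □

**Remark.** Changing the center only translates $N$ and $v$ by constants, in the same way as $E+Z$ and $\Lambda$. It leaves $e$ unchanged.

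## 5. Convergence.

The merged pair $(N,v)$ need not satisfy $\langle v,N\rangle\ge0$, so the two-block proof does not apply. We shall compensate for this separately on each component. This is where the separability of $g$ is used.

Define the nonnegative quantity

$$\mathcal D=\tfrac12\|\Delta(Q+Y)\|^2+f(A)+\sum_{j\in\mathcal O}\big(g_j(E_j)+a_j\|v_j\|^2\big).$$

By convexity and centering,

$$\langle u_A,A\rangle\ge f(A),\qquad \langle u_{E,j},E_j\rangle\ge g_j(E_j),\qquad \langle u_{E,j},\Delta E_j\rangle\ge\Delta g_j(E_j). \tag{5.1}$$

**5.1. Orders of type I.**

**LEMMA 5.1.** *In type I, let*

$$V=\tfrac12\|Q\|^2+\tfrac12\|Y\|^2+\sum_{j\in\mathcal O}a_jg_j(E_j).$$

*Then $\Delta V+\mathcal D\le0$ for all large $k$. In particular, $V^k$ converges and $\sum_k\mathcal D^k<\infty$.*

*Proof.* By (4.3) and (5.1), for $j\in\mathcal O$,

$$\langle v_j,N_j\rangle\ge g_j(E_j)+a_j\|v_j\|^2+a_j\Delta g_j(E_j).$$

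On $\mathcal U$ this inner product vanishes. Substitute these facts and $\langle u_A,A\rangle\ge f(A)$ into (2.2). □

**Remark.** For (1.1) in the order of [10], the lemma says that, in the original variables,

$$\frac1{2\beta}\|\Lambda^k-\Lambda^*\|_F^2+\frac\beta2\|A^k-A^*\|_F^2+\beta\mu\sum_{(i,j)\in\Omega}\big(\tau|E^k_{ij}|-\Lambda^*_{ij}E^k_{ij}\big)$$

is eventually nonincreasing, whatever the value of $\beta$.

**5.2. Orders of type II.** Now $v$ is an average of past subgradients of $g$, and we need the identity for differences as well. Fix $\varepsilon\in(0,\tfrac14]$ such that

$$\lambda_j:=\varepsilon a_j(1+a_j)\le1\qquad\text{for all }j\in\mathcal O.$$

For $R\ge0$ and $j\in\mathcal O$, define

$$\gamma_j(y)=\max_{\|x\|\le R}\{\langle y,x\rangle-g_j(x)\},\qquad s_j=\frac{g_j(E_j)-\langle v_j,E_j\rangle+(1-\lambda_j)\gamma_j(v_j)}{1+a_j}.$$

The function $\gamma_j$ is convex, and $0\le\gamma_j(y)\le R\|y\|$. We use it in place of the conjugate of $g_j$, which could be infinite at $v_j$.

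**LEMMA 5.2.** *In type II, let*

$$V=\frac\varepsilon2\big(\|Q\|^2+\|Y\|^2\big)+\frac12\big(\|\Delta Q\|^2+\|\Delta Y\|^2\big)+\sum_{j\in\mathcal O}s_j .$$

*If $R$ is large enough, then $V\ge\frac\varepsilon6(\|Q\|^2+\|Y\|^2)$ for all large $k$, $V^k$ converges, and $\sum_k\mathcal D^k<\infty$.*

*Proof.* We first derive two estimates that hold at every large $k$ for which $\|E_j^k\|\le R$ on $\mathcal O$. Then we show that a single $R$ works for all large $k$.

*Decrease of $V$.* Fix $j\in\mathcal O$ and omit it. Write $u=u_E$ and $b=\langle\Delta v,E\rangle$. By (4.4), $(1+a)\Delta v^k=u^k-v^{k-1}$. Hence (5.1) gives

$$(1+a)\langle\Delta v,\Delta E\rangle\ge\Delta g(E)-\langle v^{k-1},\Delta E^k\rangle=\Delta\big(g(E)-\langle v,E\rangle\big)+b. \tag{5.2}$$

Since $v=u-a\Delta v$, we also have

$$(1+a)\varepsilon\langle v,E\rangle\ge(1+a)\varepsilon g(E)-\lambda b. \tag{5.3}$$

Next, $E^k$ attains the maximum defining $\gamma(u^k)$, so $E^k\in\partial\gamma(u^k)$. Also $v^k=(u^k+av^{k-1})/(1+a)$. By the convexity of $\gamma$,

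$$(1+a)\Delta\gamma(v)\le\gamma(u^k)-\gamma(v^{k-1})\le\langle E^k,u^k-v^{k-1}\rangle=(1+a)b. \tag{5.4}$$

Add (5.2) and (5.3), and use (5.4) together with $\lambda\le1$. This gives

$$\varepsilon\langle v_j,E_j\rangle+\langle\Delta v_j,\Delta E_j\rangle\ge\Delta s_j+\varepsilon g_j(E_j). \tag{5.5}$$

Now add $\varepsilon$ times (2.2) to the identity for differences. Use (4.4), (4.5), (5.1), (5.5) and $\langle\Delta u_A,\Delta A\rangle\ge0$, and discard the remaining squares. We obtain

$$\Delta V+\varepsilon\mathcal D\le r:=\varepsilon\langle u_A,e\rangle+\langle\Delta u_A,\Delta e\rangle. \tag{5.6}$$

*Lower bound on $V$.* Since $\gamma_j(v_j)\ge\langle v_j,E_j\rangle-g_j(E_j)$ and $g_j\ge0$,

$$s_j\ge-\varepsilon\langle a_jv_j,E_j\rangle\ge-\frac\varepsilon4\|N_j\|^2.$$

Either $N=Y$ or $N=-Y-\Delta Q$. In both cases $\|N\|^2\le\frac43\|Y\|^2+4\|\Delta Q\|^2$. As $\varepsilon\le\frac14$, it follows that

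$$V\ge\frac\varepsilon6\sigma^2,\qquad \sigma^2:=\|Q\|^2+\|Y\|^2+\|\Delta Q\|^2+\|\Delta Y\|^2. \tag{5.7}$$

*Choice of $R$.* Fix a large $k_0$. For $K>k_0$ let $\bar\sigma=\max_{k_0\le k\le K}\sigma^k$. The constants $c_1,c_2,c_3$ below do not depend on $K$.

By (2.1) and (4.4), $\|u_A\|\le2\sigma$ and $\|E_j\|\le c_1\sigma$ on $\mathcal O$. Take $R=c_1\bar\sigma$. Then (5.6) holds for $k_0<k\le K$, and (5.7) holds for $k_0\le k\le K$. We have $V^{k_0}\le c_2(1+\bar\sigma)$, because $\gamma_j(y)\le R\|y\|$. We also have $\sum_{k_0<k\le K}|r^k|\le c_3\bar\sigma$, because $e$ decays geometrically. Summing (5.6) and using (5.7) gives

$$\frac\varepsilon6\bar\sigma^2\le c_2(1+\bar\sigma)+c_3\bar\sigma .$$

Thus $\sigma^k$ is bounded.

For any $R\ge c_1\sup_{k\ge k_0}\sigma^k$, inequalities (5.6) and (5.7) now hold for all large $k$, and $\sum_k|r^k|<\infty$. The assertions follow. □

**5.3. The convergence theorem.**

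**THEOREM 5.3.** *Assume (A1) and (A2). For every $\beta>0$, every fixed order and every starting point, the sequence $(A^k,E^k,Z^k,\Lambda^k)$ generated by the ASALM converges to a KKT point of (3.1).*

*Suppose in addition that all weights are finite. Let $F(A,E)=f(A)+g(E)+h(M-A-E)$, and let $F^*$ be its minimum. Then*

$$\sum_{k\ge1}\big(F(A^k,E^k)-F^*\big)<\infty. \tag{5.8}$$

*In particular, the best objective gap among the first $k$ iterates is $o(1/k)$, and the gap at their average is $O(1/k)$.*

*Proof.* Center at any KKT point. By Lemmas 5.1 and 5.2, $Q$ and $Y$ are bounded. Moreover, $\Delta(Q+Y)$ and the sequences $a_jv_j$, $j\in\mathcal O$, are square summable.

*Increments.* We claim that $\Delta Q$ and $\Delta Y$ are square summable. If $(Y,Q)=(A,u_A)$, this follows from $\langle\Delta Q,\Delta Y\rangle\ge0$. If $(Y,Q)=(N,v)$, we argue componentwise.

- If $j\in\mathcal O$ and $a_j=0$, then $(N_j,v_j)=(E_j,u_{E,j})$, and monotonicity applies again.
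- For every other $j$, the sequence $v_j$ is square summable. Hence so are $\Delta v_j$ and $\Delta N_j=\Delta(Q+Y)_j-\Delta v_j$.

By (2.1), the sequences $A,u_A,N,v$ are therefore bounded. Their increments are square summable, and so are $A+N$ and $u_A-v$.

In type I we have $E_j+a_j\Delta E_j=N_j-a_jv_j$ on $\mathcal O$. Apply Lemma 2.1 to this equation and to its difference. It shows that $E_j$ is bounded and $\Delta E_j$ is square summable.

In type II, (4.4) shows that $E_j$ is bounded and $u_{E,j}-v_j\to0$ on $\mathcal O$. On $\mathcal U$, (4.5) and Lemma 2.2 give $E_j=0$ for large $k$, and $u_{E,j}\to0$.

So in both types $E$ is bounded, $u_E-v\to0$, and

$$N_j-E_j\ \text{ is square summable for }j\in\mathcal O. \tag{5.9}$$

*Cluster points.* Let $(A,E,v)\to(\bar A,\bar E,\bar v)$ along a subsequence, and put $\bar Z=-\bar A-\bar E$. The graphs of $\partial f$ and $\partial g$ are closed, so $\bar v\in\partial f(\bar A)\cap\partial g(\bar E)$. By (5.9) and $A+N\to0$, we have $\bar Z_j=0=a_j\bar v_j$ on $\mathcal O$. On $\mathcal U$ we have $\bar v_j=0$. Thus $(\bar A,\bar E,\bar Z,\bar v)$ is a KKT point.

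*The whole sequence.* Center at this new point, and form the corresponding $V$. Along the subsequence, $Q,Y,E,u_E,v$ and the increments of $Q$ and $Y$ tend to zero. By (5.1), so does $g_j(E_j)$. Hence $V\to0$ along the subsequence.

Since $V^k$ converges, $V^k\to0$, and so $Q,Y\to0$ along the whole sequence. It follows that $A,u_A,N,v,u_E\to0$. By (5.9) and the finite termination on $\mathcal U$, also $E\to0$.

The multiplier $\Lambda$ equals $u_A$, $u_E$ or $v$, except in the order $EAZ$. In that order $\Lambda_j+a_j\Delta\Lambda_j=u_{A,j}$ on $\mathcal O$ and $\Lambda_j=0$ on $\mathcal U$, so Lemma 2.1 applies. In all cases $\Lambda\to0$, and then $Z=-A-E-\Delta\Lambda\to0$.

*Summability.* For finite weights, the objective gap in the centered variables is

$$\beta\Big(f(A)+g(E)+\sum_{j\in\mathcal O}\frac{\|A_j+E_j\|^2}{2a_j}\Big).$$

The first two terms are summable because $\mathcal D$ is summable and $E_j$ eventually vanishes on $\mathcal U$. The last term is summable because $A+E=(A+N)-(N-E)$. This proves (5.8). The two rates follow from (5.8) and the convexity of $F$. □

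**COROLLARY 5.4.** *For (1.2), and in particular for (1.1) and the Gaussian-noiseless model of [10], the ASALM converges for all data, all weights, all $\beta>0$ and all six orders.*

**Remark.** The separability of $g$ cannot be dropped. In the divergent strongly convex example of [2], written in terms of the constraint images, each function is a positive quadratic on a line in $\mathbb R^3$ and is infinite off that line. One of them is an admissible $h$, with weight $\infty$ on the orthogonal complement of its line. All our hypotheses then hold, except that $g$ does not split along the same decomposition.

## 6. Extension to other losses.

It is natural to try to extend Theorem 5.3 to

$$h(Z)=\sum_{i,j}W_{ij}\,\varphi(Z_{ij}), \tag{6.1}$$

where $\varphi:\mathbb R\to\mathbb R$ is a differentiable convex loss, such as the Huber function. We show that the extension fails whenever $\varphi'$ is not affine.

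The idea is to feed a sinusoidal multiplier through the $Z$- and $E$-updates of one entry. A nonlinear $\varphi'$ distorts the wave, and a suitable $g$ turns the distortion into a delay of more than half a period. A second row of entries and a quadratic $f$ then close the loop.

**LEMMA 6.1.** *Suppose that $\varphi'$ is not affine. There are $x_*\in\mathbb R$, $\rho>0$ and a continuous nondecreasing function $G:\mathbb R\to[0,1]$ with the following property. Let $\psi(\vartheta)$ be $\varphi'(x_*+\rho\cos\vartheta)$ minus its mean over a period, and let $\xi(\vartheta)=\int_0^\vartheta\psi$. Then*

$$\int_{-\pi}^{\pi}G(\xi(\vartheta))\cos\vartheta\,d\vartheta<0.$$

*Proof.* Since $\varphi'$ is continuous and not affine, we can choose $x_*$ and $\rho$ with

$$\varphi'(x_*+\rho)+\varphi'(x_*-\rho)\ne2\varphi'(x_*).$$

The function $\xi$ is odd and $2\pi$-periodic. On $[0,\pi]$ it is concave and vanishes at both ends. It is not symmetric about $\pi/2$, because symmetry would give $\psi(0)+\psi(\pi)=0=2\psi(\pi/2)$.

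Hence, for some $s>0$, the set $\{\vartheta\in[0,\pi]:\xi(\vartheta)>s\}$ is a nonempty interval $(\vartheta_1,\vartheta_2)$ with $\vartheta_1+\vartheta_2\neq\pi$. Then $I:=\sin\vartheta_2-\sin\vartheta_1\ne0$.

The integral equals $I$ for the indicator of $(s,\infty)$, and it equals $-I$ for the indicator of $[-s,\infty)$. Take the indicator that gives a negative value, and approximate it pointwise by continuous nondecreasing functions with values in $[0,1]$. □

In the rest of this section, $n\ge3$ is a period, and

$$t=2\pi/n,\qquad \zeta=\exp(\mathrm it),\qquad w=1-\zeta^{-1}.$$

Scalar sequences are indexed by subscripts. For an $n$-periodic sequence $x$, we write $\operatorname{av}x$ for its mean and $\hat x=\frac2n\sum_{k=1}^nx_k\zeta^{-k}$ for its first Fourier coefficient. Thus $\widehat{\Delta x}=w\hat x$.

**LEMMA 6.2.** *Let $\Phi$ be continuous, $x_0\in\mathbb R$ and $B>0$. There is $c>0$, depending only on these, with the following property. For every $\eta\in(0,1/c]$ and every $n$-periodic $b$ with $\operatorname{av}b=0$ and $|b_k|\le B$, there is an $n$-periodic $x$, starting at $x_0$, such that*

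$$\Delta x_k=tb_k-t\eta\big(\Phi(x_k)-\operatorname{av}\Phi(x)\big),\qquad \Big|x_k-x_0-t\sum_{l=1}^kb_l\Big|\le c\eta\quad(1\le k\le n).$$

*Proof.* Consider the cube of points $(x_1,\dots,x_n)$ with $|x_k-x_0-t\sum_{l\le k}b_l|\le1$. Map such a point to the point with coordinates

$$x_0+t\sum_{l\le k}\big[b_l-\eta(\Phi(x_l)-\operatorname{av}\Phi(x))\big].$$

Take $c=1+4\pi\max\{|\Phi(y)|:|y-x_0|\le2\pi B+1\}$. The map is then a continuous self-map of the cube, so Brouwer's theorem gives a fixed point. Its last coordinate is $x_0$. □

**THEOREM 6.3.** *Let $\varphi$ be convex and differentiable, with $\varphi'$ not affine. There is an instance of (3.1) on $\mathbb R^{2\times n}$ with the following properties.*

1. *The function $f$ is a convex quadratic, $g$ is a sum of finite convex functions of single entries, and $h$ is given by (6.1) with finite positive weights.*
2. *A KKT point exists.*
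3. *The ASALM in the order $ZEA$ with $\beta=1$ has a nonconstant periodic orbit.*

*Proof.* We take $M=0$. Call real $n$-periodic sequences $Z,E,\Lambda,p,q$ a *row solution* for a weight $W$ and a scalar convex function $g$ if

$$p=W\varphi'(Z),\qquad q\in\partial g(E),\qquad p=q+\Delta E,\qquad p+\Delta Z=\Lambda-\Delta^2\Lambda. \tag{6.2}$$

For a row solution, put $A=-\Delta\Lambda-E-Z$. Then $q=\Lambda+\Delta A$. So all the conditions (4.1) for the order $ZEA$ hold, with $u_Z=p$ and $u_E=q$. Only the inclusion $\Lambda\in\partial f(A)$ remains to be arranged.

*Step 1: the first row.* Take $x_*,\rho,G,\xi$ from Lemma 6.1. For small $\eta_1,\eta_2>0$, two applications of Lemma 6.2 give periodic sequences $Z$ and $y$ with $Z_0=x_*+\rho$, $y_0=0$ and

$$\Delta Z_k=-t\rho\sin kt-t\eta_1b_k,\qquad b=\varphi'(Z)-\operatorname{av}\varphi'(Z),$$

$$\Delta y_k=tb_k-t\eta_2d_k,\qquad d=G(y)-\operatorname{av}G(y).$$

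Put $W_1=t\eta_1$, $m_1=W_1\operatorname{av}\varphi'(Z)$, $\lambda=\mathrm it\rho/(1-w^2)$, and

$$p=m_1+W_1b,\qquad q=m_1+W_1\eta_2d,\qquad E=\eta_1y,\qquad \Lambda_k=m_1+\operatorname{Re}(\lambda\zeta^k).$$

These satisfy (6.2) for the convex function $g_1$ with derivative

$$g_1'(x)=m_1+W_1\eta_2\big(G(x/\eta_1)-\operatorname{av}G(y)\big).$$

As $(t,\eta_1,\eta_2)\to0$, both $Z_k-x_*-\rho\cos kt$ and $y_k-\xi(kt)$ tend to zero uniformly in $k$. By Lemma 6.1, there is therefore $c_0>0$ such that $\operatorname{Re}\hat d\le-c_0$ for all small $t,\eta_1,\eta_2$. Also $|\hat d|\le2$. Consider

$$D:=\hat q/\lambda=-\mathrm i(1-w^2)\,\eta_1\eta_2\,\hat d/\rho .$$

Fix $\eta_1$ and $\eta_2$ small, and let $n\to\infty$. Since $w\to0$, we have $|D|\le\frac12$ for large $n$, and $\operatorname{Im}D$ stays above a positive constant. So we can fix $n$ with

$$|D|\le\tfrac12,\qquad \operatorname{Im}D>0,\qquad \operatorname{Re}D-1+\cot t\,\operatorname{Im}D>0. \tag{6.3}$$

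From $q=\Lambda+\Delta A$ we get $\hat A=\alpha\lambda$, where $\alpha=(D-1)/w$. Since $1/w=\frac12-\frac{\mathrm i}2\cot\frac t2$, we have $\operatorname{Im}\alpha>0$. Put $r_0=(\operatorname{Im}\alpha/\operatorname{Im}w)^{1/2}$. Using $\operatorname{Re}w/\operatorname{Im}w=\tan\frac t2$, we find

$$\alpha-r_0^2w=\operatorname{Re}D-1+\cot t\,\operatorname{Im}D>0. \tag{6.4}$$

*Step 2: the second row.* The function $\varphi'$ is continuous, monotone and nonconstant. Hence there is a point $x_1$ such that $\varphi'$ takes the value $\varphi'(x_1)$ only at $x_1$. Given $\epsilon>0$, choose $W_2$ so large that

$$W_2\,|\varphi'(x_1\pm\epsilon)-\varphi'(x_1)|\ge2r_0t\rho .$$

Let $m_2=W_2\varphi'(x_1)$. For $r\in[0,2r_0]$ put $\Lambda'_k=m_2+\operatorname{Re}(r\lambda\zeta^k)$, and consider the recursion

$$Z'_k+W_2\varphi'(Z'_k)=Z'_{k-1}+\Lambda'_k-\Delta^2\Lambda'_k .$$

The forcing term $\Lambda'-\Delta^2\Lambda'$ differs from $m_2$ by at most $rt\rho$. So the interval $\mathcal I=[x_1-\epsilon,x_1+\epsilon]$ is invariant. For $Z_0'\in\mathcal I$, the coefficient $\hat Z'$ computed from $Z_1',\dots,Z_n'$ satisfies $|\hat Z'|\le2\epsilon$.

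For small $\epsilon$, the map

$$(Z_0',r)\mapsto\bigg(Z_n',\ \Big(r_0^2-\frac{r\operatorname{Im}(\bar\lambda\hat Z')}{|\lambda|^2\operatorname{Im}w}\Big)^{1/2}\bigg)$$

is a continuous self-map of $\mathcal I\times[0,2r_0]$. Take a fixed point. Then $Z'$ is periodic.

Put $E'=0$, $p'=q'=W_2\varphi'(Z')$ and $g_2=\tau'|\cdot|$, where $\tau'>\max_k|q'_k|$. This is a second row solution, with $\hat A'=-wr\lambda-\hat Z'$. With $\lambda_1=\lambda$ and $\lambda_2=r\lambda$, define

$$\kappa:=\bar\lambda_1\hat A+\bar\lambda_2\hat A'=|\lambda|^2(\alpha-r^2w)-r\bar\lambda\hat Z'.$$

The fixed point equation for $r$ says that $\kappa$ is real. As $\epsilon\to0$ we have $r\to r_0$, so (6.4) shows that $\kappa>0$ for small $\epsilon$. Fix such an $\epsilon$.

*Step 3: closing the loop.* On row $j$ of $\mathbb R^{2\times n}$, use the weight $W_j$ and the function $g_j$. Define the matrices of the $k$-th iterate by cyclic shifts:

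$$A^k_{1l}=A_{k+l},\qquad A^k_{2l}=A'_{k+l},$$

and likewise for $E,Z,\Lambda$. For $X\in\mathbb R^{2\times n}$, put

$$S(X)=\frac2n\sum_{j,l}\bar\lambda_jX_{jl}\zeta^{-l},\qquad f(X)=\sum_{j,l}m_jX_{jl}+\frac n{4\kappa}|S(X)|^2 .$$

The function $f$ is a convex quadratic, and

$$\nabla f(X)_{jl}=m_j+\kappa^{-1}\operatorname{Re}\big(S(X)\lambda_j\zeta^l\big).$$

Since $S(A^k)=\kappa\zeta^k$, we get $\nabla f(A^k)=\Lambda^k$. Thus the optimality conditions of all three subproblems and the multiplier update hold at every $k$. The subproblems have unique solutions, so these matrices form an orbit of the ASALM. It is periodic, and it is nonconstant because $\lambda\ne0$.

*Step 4: a KKT point.* On each row, $m_j$ is the common mean of $p$ and $q$. By the intermediate value theorem, there are numbers $Z_j^*$ and $E_j^*$ with $W_j\varphi'(Z_j^*)=m_j\in\partial g_j(E_j^*)$. For the second row one can take $Z_2^*=x_1$ and $E_2^*=0$.

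Fill row $j$ of $Z^*,E^*,\Lambda^*$ with the constants $Z_j^*,E_j^*,m_j$, and put $A^*=-E^*-Z^*$. The rows of $A^*$ are constant, so $S(A^*)=0$ and $\nabla f(A^*)=\Lambda^*$. This is (3.2). □

Multiplying the objective by $\beta$ transfers the example to any other penalty parameter.

**COROLLARY 6.4.** *Let $\varphi$ be a nonconstant differentiable convex function that attains its minimum. Consider all instances of (3.1), of any size, in which $g$ is entrywise separable, $h$ is given by (6.1) with finite positive weights, and a KKT point exists. The following statements are equivalent.*

1. *The function $\varphi$ is quadratic.*
2. *On all these instances, the ASALM converges from every starting point, for every $\beta>0$ and in every order.*
3. *On all these instances, the ASALM converges from every starting point for $\beta=1$ in the order $ZEA$.*

*Proof.* A quadratic $\varphi$ is a positive multiple of the square, up to a translation and an additive constant. So the first statement implies the second by Theorem 5.3. The second implies the third trivially, and the third implies the first by Theorem 6.3. □

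## 7. Conclusions.

For the least squares recovery model of Tao and Yuan, the unmodified ASALM converges for every penalty parameter and in every alternating order. This remains true with arbitrary entrywise weights. The proof needs neither a bound on the conditioning of the noise term nor any property of the nuclear norm beyond convexity. It needs a quadratic noise term that splits along the same components as the sparse term, and for general convex regularizers neither requirement can be removed.

Our counterexamples leave open whether a nonquadratic entrywise loss can make the ASALM cycle when the regularizers are exactly the nuclear norm and the $l_1$ norm.

## REFERENCES

[1] X. CAI, D. HAN AND X. YUAN, *On the convergence of the direct extension of ADMM for three-block separable convex minimization models with one strongly convex function*, Computational Optimization and Applications, 66 (2017), pp. 39–73.

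[2] C. CHEN, B. HE, Y. YE AND X. YUAN, *The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent*, Mathematical Programming, 155 (2016), pp. 57–79.

[3] R. GLOWINSKI, *Numerical Methods for Nonlinear Variational Problems*, Springer-Verlag, 1984.

[4] B. GOUJAUD, A. TAYLOR AND A. DIEULEVEUT, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291.

[5] B. HE AND X. YUAN, *On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers*, Numerische Mathematik, 130 (2015), pp. 567–577.

[6] X. LI, D. SUN AND K.-C. TOH, *A Schur complement based semi-proximal ADMM for convex quadratic conic programming and extensions*, Mathematical Programming, 155 (2016), pp. 333–373.

[7] L. LESSARD, B. RECHT AND A. PACKARD, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM Journal on Optimization, 26 (2016), pp. 57–95.

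[8] M. LI, D. SUN AND K.-C. TOH, *A convergent 3-block semi-proximal ADMM for convex minimization problems with one strongly convex block*, arXiv:1410.7933.

[9] T. LIN, S. MA AND S. ZHANG, *Global convergence of unmodified 3-block ADMM for a class of convex minimization problems*, Journal of Scientific Computing, 76 (2018), pp. 69–88.

[10] M. TAO AND X. YUAN, *Recovering low-rank and sparse components of matrices from incomplete and noisy observations*, preprint, December 2009; published in SIAM Journal on Optimization, 21 (2011), pp. 57–81.

[11] K. XU AND X. WANG, *AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block*, arXiv:2608.14396.

[12] G. ZAMES AND P. L. FALB, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM Journal on Control, 6 (1968), pp. 89–108.
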